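# Conditional Coverage without Densities: Minimax Rates and Efficient Algorithms for Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a conditional quantile can be learned when the only assumption is that it belongs to a known class, the error being measured by conditional coverage. Existing rates require bounds on the conditional density, and we show that without them the usual pinball estimator fails in dimension one. The problem itself needs no such bound. For every class of pseudo-dimension $d$, every level $\tau$ and every sample size $n$, the minimax error is of exact order $\min\{\bar\tau,\sqrt{\bar\tau d/n}\}$, with $\bar\tau=\min(\tau,1-\tau)$. For linear classes we give two polynomial-time algorithms, which rescale the pinball loss by the current uncertainty. The first handles adversarial covariates and comes with a matching lower bound. The second is deterministic and attains the rate $\mathrm{poly}(d)\sqrt{\bar\tau/n}$, with no dependence on norms, moments, densities or numerical precision.

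## 1. Introduction

Let $(X,Y)\in\mathcal X\times\mathbb R$ have an unknown distribution $P$, and let $F_x$ be the distribution function of $Y$ given $X=x$. Fix $\tau\in(0,1)$. From $n$ independent observations, we want a function $f$ such that $F_x(f(x))$ is close to $\tau$ for most $x$. We thus minimize the *coverage error*

$$\mathcal E(f)=\mathbb E\,e_X(f(X)),\qquad e_x(q)=\big(F_x(q^-)-\tau\big)_++\big(\tau-F_x(q)\big)_+ .$$

The quantity $e_x(q)$ vanishes exactly when $q$ is a $\tau$-quantile of $F_x$. It equals $|F_x(q)-\tau|$ when $F_x$ is continuous.

Nontrivial conditional coverage is impossible without some assumption (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021). One response is to weaken the goal, and control signed averages of the coverage against a fixed family of weights (Jung et al., 2023; Areces et al., 2024; Gibbs et al., 2025). For adversarial sequences, Gibbs and Candès (2021) and Ramalingam et al. (2025) give marginal and group-wise guarantees of this type. Over-coverage and under-coverage may cancel in such averages.

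The other response is to assume that the quantile lies in a class $\mathcal F$ and to minimize the pinball loss (Koenker and Bassett, 1978), possibly with a conformal correction (Romano et al., 2019). The analyses then add conditions on the noise. A lower bound on the growth of $F_x$ turns excess loss into distance to the quantile (Steinwart and Christmann, 2011). An upper bound on the density turns either quantity into coverage (Sesia and Candès, 2020; Kiyani et al., 2024). With densities at most $\Lambda$ and functions bounded by $R$, the standard argument gives an error of order $(\Lambda R)^{1/2}(d/n)^{1/4}$. These conditions restrict heteroscedasticity, which is a main reason for using quantile regression. To our knowledge, it has remained open whether a correct quantile model suffices by itself, for which classes, and at what computational cost.

This paper answers these questions. We first treat an arbitrary class and determine its minimax error up to universal constants. We then turn to linear classes, for which we give an online algorithm and a batch algorithm that run in polynomial time. All proofs are in the appendix.

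Several ingredients come from earlier work. It is classical that the indicator of falling below the true quantile is a Bernoulli variable. Chernozhukov et al. (2009) use this for exact inference in quantile regression, and Torossian et al. (2019) for moment-free confidence bounds that adapt to $\tau$ at a repeatedly sampled input. Our generic estimator combines a form of regression depth (Rousseeuw and Hubert, 1999), the minimum-distance analysis of Yatracos (1985), and voting as in Aden-Ali et al. (2024). Paes Leme et al. (2022) use log-concave weights for contextual search. Rescaling examples is a known tool for noisy halfspaces (Cohen, 1997) and for regression with Massart noise (Diakonikolas et al., 2021). The latter is the special case of our model in which each $F_x$ has an atom of mass above $1/2$ at its median.

## 2. Problem setup

### 2.1 Model and notation

We write $\bar\tau=\min(\tau,1-\tau)$, and $C,c$ denote positive universal constants. Predictions may be infinite. One of the constants $\pm\infty$ has error $\bar\tau$, and we call it the *trivial predictor*. We adopt the usual measurability conventions for suprema over $\mathcal F$.

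We call $P$ *well specified* if $\mathcal E(f^*)=0$ for some $f^*\in\mathcal F$. The laws $F_x$ may have atoms, gaps and no moments, and may vary arbitrarily with $x$.

The *pseudo-dimension* of $\mathcal F$ is the VC dimension of the sets $\{(x,y):y<f(x)\}$. Replacing $<$ by $\le$ does not change it, since a shattered set involves finitely many functions and its thresholds can be moved slightly.

### 2.2 Hidden labels

Our analyses view the coverage error as a classification error for a label that is never observed. Define the set of *mistakes* of $f$ by

$$D(f)=\{(x,y,b)\in\mathcal X\times\mathbb R\times\{0,1\}:(1-2b)(f(x)-y)>0\}.$$

**Proposition 1.** *On an enlarged probability space there is a Bernoulli variable $B$ with parameter $\tau$, independent of $X$, such that for all $q$,*

$$\mathbb P(Y<q,B=0\mid X=x)=(F_x(q^-)-\tau)_+,\qquad \mathbb P(Y>q,B=1\mid X=x)=(\tau-F_x(q))_+ .$$

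*In particular, $\mathcal E(f)=\mathbb P\big((X,Y,B)\in D(f)\big)$.*

From now on $P$ also denotes the law of $(X,Y,B)$, and $P_m$ is the empirical law of $m$ independent copies.

### 2.3 The pinball loss

The pinball loss is $\rho_\tau(r)=\max\{\tau r,(\tau-1)r\}$. For both $b=0$ and $b=1$,

$$\rho_\tau(y-q)=\big((1-2b)(q-y)\big)_++(b-\tau)(q-y).\tag{1}$$

With $b=B$, it is a hinge loss plus a term whose coefficient is centered. The hinge charges a mistake by its size, whereas coverage counts all mistakes equally. The next proposition shows that this difference matters, even after an additive conformal correction.

**Proposition 2.** *Let $\mathcal F=\{x\mapsto\theta x:\theta\in\mathbb R\}$. There are well-specified distributions $P^{(n)}$ on $[-1,1]^2$ such that, with probability tending to one, every minimizer $\hat\theta$ of the empirical pinball loss on $n$ observations satisfies $\inf_{a\in\mathbb R}\mathcal E(x\mapsto\hat\theta x+a)\ge\bar\tau/3$.*

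## 3. Quantile tournaments

### 3.1 The algorithm

If $g$ is the true quantile, then $f$ can only cover too much where $f>g$, and too little where $f<g$. On a sample of size $m$, we therefore score the objection of $g$ to $f$ by

$$T_m(f,g)=P_m\Big[(\mathbb 1_{Y<f(X)}-\tau)\mathbb 1_{f(X)>g(X)}+(\tau-\mathbb 1_{Y\le f(X)})\mathbb 1_{f(X)<g(X)}\Big].$$

This score does not involve $B$. It takes finitely many values, so the extrema below are attained.

> **Algorithm 1.** *Input:* a class $\mathcal F$ of pseudo-dimension $d\ge1$, a level $\tau$, $n$ observations.
> 1. If $n\bar\tau<5d$, return the trivial predictor.
> 2. Form five disjoint blocks of size $m=\lfloor n/5\rfloor$.
> 3. On block $j$, compute $\hat f_j\in\arg\min_{f\in\mathcal F}\max_{g\in\mathcal F}T_m(f,g)$.
> 4. Return the pointwise median $\hat f$ of $\hat f_1,\dots,\hat f_5$.

### 3.2 Analysis of the algorithm

We first show that the winner on a block makes few mistakes on the hidden labels of that block (Proposition 3). We then show that the median generalizes without a logarithmic loss (Proposition 4). Neither step requires a well-specified model.

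**Proposition 3.** *For every $P$ and every $f^\circ\in\mathcal F$, with $P_m$ the empirical law of the first block,*

$$\mathbb E\,P_m(D(\hat f_1))\le3\,\mathcal E(f^\circ)+C\sqrt{\bar\tau d/m}.$$

**Proposition 4.** *For every $P$, we have $\mathbb E\,\mathcal E(\hat f)\le20\,\mathbb E\,P_m(D(\hat f_1))+Cd/m$.*

Together with a lower bound, these propositions give the minimax rate of every class.

**Theorem 5.** *Let $\mathcal F$ have pseudo-dimension $d\in\{1,2,\dots,\infty\}$. For all $n$, $\tau$ and $P$, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E(\hat f)\le60\inf_{f\in\mathcal F}\mathcal E(f)+C\min\Big\{\bar\tau,\sqrt{\bar\tau d/n}\Big\}.$$

*Conversely, for every estimator $\tilde f$, possibly randomized and not restricted to $\mathcal F$, there is a well-specified $P$ with continuous conditional distribution functions such that*

$$\mathbb E\,\mathcal E(\tilde f)\ge\frac1{24}\min\Big\{\bar\tau,\sqrt{\bar\tau d/n}\Big\}.$$

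A correct quantile model thus yields conditional coverage, uniformly over distributions, if and only if its pseudo-dimension is finite.

**Remark.** Let $\hat l$ and $\hat u$ be the outputs at levels $\alpha/2$ and $1-\alpha/2$, both well specified. The conditional coverage of $[\hat l(X),\hat u(X)]$ falls short of $1-\alpha$ by at most the sum of the two errors $e_X$. The expected shortfall is therefore at most $C\sqrt{\alpha d/n}$.

## 4. Learning linear quantiles online

Algorithm 1 solves a nonconvex problem. For linear classes we recover convexity by dividing the pinball loss at $x$ by our current uncertainty about the quantile at $x$. Any mistake, however small, then produces a hinge loss of constant order on average over the plausible parameters.

### 4.1 Rescaled exponential weights

Let $\theta^*\in\Theta=[-R,R]^d$ be unknown. At round $t\le T$, an adversary reveals $x_t$ with $\|x_t\|_1\le1$, and the learner predicts $q_t$. The learner then observes $Y_t\sim F_t$. The adversary may choose $x_t$ and $F_t$ using the past, provided that $\theta^*\cdot x_t$ is a $\tau$-quantile of $F_t$.

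We measure the error at a resolution $\delta>0$:

$$e_t^\delta(q)=\big(F_t((q-\delta)^-)-\tau\big)_++\big(\tau-F_t(q+\delta)\big)_+ .$$

Theorem 8 will show that this cannot be avoided online. If $F_t$ has a density at most $\Lambda$, then $|F_t(q)-\tau|\le e^\delta_t(q)+\Lambda\delta$.

> **Algorithm 2.** *Input:* $R,\delta,\tau$ and a rate $\lambda>0$. Let $\mu_1$ be the uniform density on $\Theta$. At round $t$:
> 1. Let $m_t=\mathbb E_{\theta\sim\mu_t}[\theta\cdot x_t]$ and $s_t=\delta+\mathbb E_{\theta\sim\mu_t}|\theta\cdot x_t-m_t|$.
> 2. Choose any $q_t$ with $|q_t-m_t|\le s_t/6$ and any $w_t\in[s_t,2s_t]$. Predict $q_t$.
> 3. Set $\mu_{t+1}(\theta)\propto\mu_t(\theta)\exp\big(-\lambda\rho_\tau(Y_t-\theta\cdot x_t)/w_t\big)$.

The next proposition says that coverage errors raise the weight of the true parameter.

**Proposition 6.** *There is a universal $\lambda_0\in(0,1]$ such that, for $\lambda\le\lambda_0$ and conditionally on everything preceding $Y_t$,*

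$$\mathbb E\log\frac{\mu_{t+1}(\theta^*)}{\mu_t(\theta^*)}\ge\frac\lambda{24}e_t^\delta(q_t)-C\lambda^2\bar\tau .$$

**Theorem 7.** *Let $K=1+d\log(1+2RT/\delta)$ and $\lambda=\min\{\lambda_0,\sqrt{K/(\bar\tau T)}\}$. Then*

$$\mathbb E\sum_{t\le T}e_t^\delta(q_t)\le C\big(\sqrt{\bar\tau KT}+K\big).$$

*A randomized implementation achieves this bound with a number of arithmetic operations polynomial in $d$, $T$ and $K$.*

Suppose the data are i.i.d., with conditional densities at most $\Lambda$. Take $T=n$ and $\delta=1/(\Lambda n)$, and return the prediction rule of a uniformly chosen round. Its expected coverage error is at most $C(\sqrt{\bar\tau K/n}+K/n)$, with $K=1+d\log(1+2\Lambda Rn^2)$. The leading term is the rate of Theorem 5 up to a logarithm. The product $\Lambda R$ appears only inside that logarithm, and no lower bound on the density is used.

### 4.2 A matching lower bound

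**Theorem 8.** *Let $R\ge6\delta$. For every learner there are $\theta^*$ and a fixed admissible sequence $(x_t,F_t)$ such that*

$$\mathbb E\sum_{t\le T}e_t^\delta(q_t)\ge c\min\Big\{\bar\tau T,\sqrt{\bar\tau Td\log(R/\delta)}\Big\}.$$

The trivial predictor has total error $\bar\tau T$. Theorems 7 and 8 therefore determine the online minimax error up to constants whenever $R/\delta\ge\max(T,6)$.

## 5. Learning linear quantiles at all scales

For i.i.d. data, Theorem 5 shows that the range $R/\delta$ need not affect the error at all. We now obtain this property in polynomial time. The data and $\tau$ are rational, as the bit model requires. Their encoding length enters only the running time.

We run the shallow-cut ellipsoid method (Fact E in the appendix) and let the current ellipsoid measure the uncertainty. Write $\mathrm{Ell}(A,a)=\{\theta:\|\theta-a\|_{A^{-1}}\le1\}$, where $\|v\|_{A^{-1}}^2=v^\top A^{-1}v$. We may assume $d\ge2$ by adding a zero coordinate. After multiplication by a common denominator, the observations $(x_i,y_i)$ have integer entries bounded in absolute value by some $N\ge1$. Set

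$$\Gamma=((d+1)N)^{d+1},\qquad\delta=\frac1{2(d+1)\Gamma}.$$

> **Algorithm 3.** *Input:* the data, $\tau$, and a rational $\eta\in(0,1]$. Let $r_0=\eta\delta/(dN)$. Run the ellipsoid method with initial radius $d\Gamma+1$ and volume threshold $(r_0/d)^d$, treating each $\mathrm{Ell}(A,a)$ as follows.
> 1. Compute a rational basis $v_1,\dots,v_d$, orthogonal for $\|\cdot\|_{A^{-1}}$, with norms in $[1/2,1]$.
> 2. Define
> $$w(x)=\delta+\sum_j|v_j\cdot x|,\qquad J(\theta)=\frac1n\sum_i\frac{\rho_\tau(y_i-\theta\cdot x_i)}{w(x_i)}.$$
> Compute the minimum $J_{\min}$ of $J$ over $Q=\{a+\sum_jc_jv_j:\max_j|c_j|\le2\}$.
> 3. If one of the $2d$ points $p=a\pm v_j/(d+1)$ has $J(p)>J_{\min}+9\eta$, cut with a subgradient of $J$ at $p$. Otherwise accept.
>
> If an ellipsoid with center $a$ is accepted, return a solution $\hat\theta$ of
> $$\theta\cdot x_i\le y_i\ \text{ whenever }a\cdot x_i\le y_i+\delta,\qquad\theta\cdot x_i\ge y_i\ \text{ whenever }a\cdot x_i\ge y_i-\delta.\tag{2}$$
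> If none is accepted within the method's iteration bound, return $0$.

The number of iterations depends on $N$, and all iterations reuse the same sample. We handle this through a single condition on the hidden labels. Let $\mathcal G$ be the class of sets $\{x:u\cdot x>t+\sum_{j\le d}|v_j\cdot x|\}$, with $u,v_j\in\mathbb R^d$ and $t\in\mathbb R$.

**Proposition 9.** *Let $b_1,\dots,b_n\in\{0,1\}$. Suppose that some linear function makes no mistake on the triples $(x_i,y_i,b_i)$, and that*

$$\sup_{G\in\mathcal G}\Big|\frac1n\sum_i(b_i-\tau)\mathbb 1_G(x_i)\Big|\le\eta.\tag{3}$$

*Then the output of Algorithm 3 makes at most $34d(d+1)\eta n$ mistakes on these triples.*

The class $\mathcal G$ has VC dimension $O(d^2\log(2d))$, which leads to the following guarantee.

**Theorem 10.** *Let $P$ be any distribution on $\mathbb Q^d\times\mathbb Q$ that is well specified for the linear class. Let $\beta\in(0,1)$ and $\ell=\log(2/\beta)$. For a choice of $\eta$ depending only on $n,d,\tau,\beta$, Algorithm 3 runs in deterministic polynomial time and, with probability at least $1-\beta$,*

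$$\mathcal E(x\mapsto\hat\theta\cdot x)\le Cd^2\left(\sqrt{\frac{\bar\tau\,(d^2\log(2d)+\ell)}n}+\frac{\ell+\log n}n\right).$$

The leading term has the optimal dependence on $n$ and $\tau$. Its dependence on $d$ is worse than in Theorem 5.

## 6. Conclusion

We showed that a correct quantile model is enough for conditional coverage, and that the pseudo-dimension gives the exact minimax rate. The usual pinball estimator does not attain this rate. For linear classes, rescaling its loss by the current uncertainty gives efficient algorithms for both adversarial and independent data.

Two questions remain. We do not know whether a polynomial-time method can combine the factor $\sqrt d$ of Theorem 7 with the complete independence of scale in Theorem 10. Our efficient algorithms also require a well-specified model, whereas Algorithm 1 does not.

## Appendix A

### A.1 Standard tools

In Facts A and C, $\mathcal A$ is a class of sets of VC dimension at most $v$, with $v\ge1$.

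**Fact A** (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). For a fixed $\varphi\in L^2(P)$,
$$\mathbb E\sup_{A\in\mathcal A}|(P_m-P)(\varphi\mathbb 1_A)|\le C_0\sqrt{vP(\varphi^2)/m},$$
with $C_0$ universal.

**Fact B** (Bousquet, 2002). Let $W=\sup_g|P_ng|$, over centered functions bounded by $1$ with variance at most $\sigma^2$. With probability at least $1-e^{-\ell}$, we have $W\le2\,\mathbb EW+C(\sigma\sqrt{\ell/n}+\ell/n)$.

**Fact C** (relative deviations; Boucheron et al., 2005, Section 5). With probability at least $1-e^{-\ell}$, every $A\in\mathcal A$ satisfies $P(A)\le2P_n(A)+C(v\log(2n)+\ell)/n$.

**Fact D** (Borell, 1974). There is a universal $\kappa\in(0,1]$ such that $\mathbb E\exp(\kappa|\xi|/s)\le2$ whenever $\xi$ is an affine function of a log-concave random vector, $s>0$ and $s\ge\mathbb E|\xi|$.

**Fact E** (Grötschel et al., 1988, Section 3.3). Let $S$ be a closed convex set contained in the centered ball of radius $R_0$. Suppose that a polynomial-time routine, given a rational $\mathrm{Ell}(A,a)\supseteq S$, either accepts it or returns $g\ne0$ with
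$$g\cdot(\theta-a)\le\frac{\sqrt{g^\top Ag}}{d+1}\quad\text{for all }\theta\in S.$$
The shallow-cut ellipsoid method submits only ellipsoids containing $S$. It reaches one that is accepted or has volume at most $\varepsilon$, in time polynomial in $d$ and the encoding lengths of $R_0$ and $\varepsilon$.

### A.2 Proofs for the problem setup

**Proof of Proposition 1.** Let $V$ be uniform on $[0,1]$ and independent of $(X,Y)$. Set
$$U=F_X(Y^-)+V\big(F_X(Y)-F_X(Y^-)\big).$$
Given $X$, the variable $U$ is uniform, as a randomized probability integral transform. Put $B=\mathbb 1_{U\le\tau}$.

Condition on $X=x$. If $Y<q$ then $U\le F_x(q^-)$, and if $Y\ge q$ then $U\ge F_x(q^-)$. Hence $\{Y<q\}=\{U<F_x(q^-)\}$ almost surely. Likewise $\{Y>q\}=\{U>F_x(q)\}$ almost surely. Intersecting with $\{U>\tau\}$ and $\{U\le\tau\}$ gives the two formulas. ∎

**Proof of Proposition 2.** Let $n\ge2$ and $\gamma=n^{-2}$. Take $X$ uniform on $\{-\gamma,\gamma,1\}$ and an independent $Z$ uniform on $[-\tau,1-\tau]$. Set $Y=Z$ if $X=1$, and $Y=\gamma^2Z$ otherwise. The model is well specified, with $\theta^*=0$.

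Let $S=\sum_{i:X_i=1}(\mathbb 1_{Y_i<0}-\tau)$. By the central limit theorem, $|S|\ge1$ with probability tending to one. With probability at least $1-4n\gamma$, no observation has both $X_i=1$ and $|Y_i|\le2\gamma$.

On these two events, the total loss of the observations with $X_i=1$ is affine on $[-2\gamma,2\gamma]$, with slope $S$. The remaining loss is $n\gamma$-Lipschitz, and $n\gamma<1$. The full loss is thus strictly monotone on this interval, so $|\hat\theta|\ge2\gamma$.

For any $a$, the predictions at $\pm\gamma$ then differ by at least $4\gamma^2$. The common support of $Y$ at these two inputs has length $\gamma^2$. One prediction therefore has coverage $0$ or $1$, which contributes at least $\bar\tau/3$ to the error. ∎

### A.3 Proofs for quantile tournaments

**Proof of Proposition 3.** The integrand in $T_m(f,g)$ equals $\psi+(B-\tau)\operatorname{sign}(f-g)$, where
$$\psi=(\mathbb 1_{Y<f}-B)\mathbb 1_{f>g}+(B-\mathbb 1_{Y\le f})\mathbb 1_{f<g}.$$
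We claim that
$$\mathbb 1_{D(f)}-2\,\mathbb 1_{D(g)}\le\psi\le\mathbb 1_{D(f)}.\tag{4}$$
Where $f=g$, we have $\psi=0$ and the two indicators agree. Where $f>g$, there are three cases.

- If $\psi=1$, then $Y<f$ and $B=0$, so the point is in $D(f)$.
- If $\psi=0$, then $B=\mathbb 1_{Y<f}$, so the point is not in $D(f)$.
- If $\psi=-1$, then $B=1$ and $Y\ge f>g$, so the point is in $D(g)$.

The case $f<g$ is symmetric, which proves (4).

Let $W=\sup_{g\in\mathcal F}|P_m[(B-\tau)\operatorname{sign}(g-f^\circ)]|$. Each of the classes $\{x:g(x)>f^\circ(x)\}$ and $\{x:g(x)<f^\circ(x)\}$ has VC dimension at most $d$. The variable $B-\tau$ is centered, independent of $X$, and has variance at most $\bar\tau$. Fact A thus gives $\mathbb EW\le2C_0\sqrt{\bar\tau d/m}$. By (4) and the definition of $\hat f_1$,
$$P_m(D(\hat f_1))-2P_m(D(f^\circ))-W\le T_m(\hat f_1,f^\circ)\le\max_gT_m(f^\circ,g)\le P_m(D(f^\circ))+W.$$
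Take expectations and apply Proposition 1. ∎

**Proof of Proposition 4.** The class $\{D(f)\}$ has VC dimension at most $2d$, since a shattered set has at most $d$ points with each value of $b$. For $z=(x,y,b)$, let $p(z)=\mathbb P(z\in D(\hat f_1))$, which is a deterministic function. Put $I=P(p^3)$ and $r=\mathbb E\,P_m(D(\hat f_1))$.

Fubini's theorem and Fact A with $\varphi=p^2\le1$ give
$$I=\mathbb E\,P\big(p^2\mathbb 1_{D(\hat f_1)}\big)\le r+C_0\sqrt{2dP(p^4)/m}\le r+\frac I2+\frac{C_0^2d}m,$$
where we used $P(p^4)\le I$. Hence $I\le2r+2C_0^2d/m$.

If the median makes a mistake at $z$, then at least three of the five independent functions $\hat f_j$ do so. There are ten triples, so $\mathbb E\,\mathcal E(\hat f)\le10I$. ∎

Both lower bounds use the following pair of laws.

**Lemma 11.** *Let $I_1,I_2,I_3$ be bounded intervals of positive length, with disjoint interiors and in increasing order. Let $0<\Delta\le\bar\tau/2$. Let $Q_+$ and $Q_-$ be the mixtures of the uniform laws on these intervals with respective weights $(\tau-\Delta,\Delta,1-\tau)$ and $(\tau,\Delta,1-\tau-\Delta)$.*

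1. *Every point between $I_2$ and $I_3$ is a $\tau$-quantile of $Q_+$. Every point between $I_1$ and $I_2$ is a $\tau$-quantile of $Q_-$.*
2. $\mathrm{KL}(Q_+,Q_-)\le3\Delta^2/\bar\tau$.
3. *Let $0\le\delta\le|I_2|/4$ and let $\sigma$ be a uniform sign. Suppose $q$ is computed from data whose two laws given $\sigma$ have divergence at most $1/2$. Then $\mathbb E\,e_\sigma^\delta(q)\ge\Delta/8$, where $e^\delta_\sigma$ is the error under $Q_\sigma$.*

*Proof.* The first claim is immediate. The second follows from $\mathrm{KL}\le\chi^2=\Delta^2/\tau+\Delta^2/(1-\tau-\Delta)$.

Let $F_\pm$ be the two distribution functions, and $G$ that of the uniform law on $I_2$. For all $v$,
$$(\tau-F_+(v))_+\ge\Delta(1-G(v)),\qquad(F_-(v)-\tau)_+\ge\Delta G(v).$$
Thus $e_+^\delta(q)+e_-^\delta(q)\ge\Delta(1-G(q+\delta)+G(q-\delta))\ge\Delta/2$ for all $q$. By Pinsker's inequality, the two laws of the data have a common part of mass at least $1/2$. The expected error is therefore at least $\frac12\cdot\frac12\cdot\frac\Delta2$. ∎

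**Proof of Theorem 5.** If $n\bar\tau<5d$, the trivial predictor has error $\bar\tau\le\sqrt{5\bar\tau d/n}$. Otherwise $m\ge n/10$ and $d/n\le\sqrt{\bar\tau d/n}\le\bar\tau$, and Propositions 3 and 4 give the upper bound.

For the lower bound we may assume $d<\infty$, replacing $d$ by $n$ if it is infinite. There are distinct points $x_1,\dots,x_d$, thresholds $r_i$, and functions $f_\sigma\in\mathcal F$ indexed by $\sigma\in\{\pm\}^d$, such that $f_\sigma(x_i)>r_i$ exactly when $\sigma_i=+$.

At $x_i$, take
$$I_2=\Big[\max_{\sigma:\sigma_i=-}f_\sigma(x_i),\ \min_{\sigma:\sigma_i=+}f_\sigma(x_i)\Big].$$
Place $I_1$ below, and $I_3$ above, all the values $f_\sigma(x_i)$. Let $\Delta=\frac13\min\{\bar\tau,\sqrt{\bar\tau d/n}\}$.

Under $P_\sigma$, let $X$ be uniform on the $x_i$, and let $Y$ have the corresponding law $Q_{\sigma_i}$ given $X=x_i$. This distribution is well specified by $f_\sigma$. Changing $\sigma_i$ alone gives sample laws with divergence at most $3n\Delta^2/(d\bar\tau)\le1/3$.

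Draw $\sigma$ uniformly and apply Lemma 11 with $\delta=0$, conditionally on the other signs. The expected error at each $x_i$ is at least $\Delta/8$. Hence $\mathbb E\,\mathcal E(\tilde f)\ge\Delta/8$ under some $P_\sigma$. ∎

### A.4 Proofs for the online setting

**Proof of Proposition 6.** We drop the index $t$ from $x,m,s,q,w,Y$. Proposition 1, applied to $F_t$, provides a label $B$ that is Bernoulli with parameter $\tau$ given the past. Put $\epsilon=1-2B$ and $M=\mathbb 1_{\epsilon(q-Y)>\delta}$. The conditional mean of $M$ is $e_t^\delta(q)$.

Define the following functions of $\theta$:
$$\xi=\theta\cdot x-m,\qquad u=\frac\xi w,\qquad h=\frac{(\epsilon(\theta\cdot x-Y))_+}w .$$
By (1), and since additive constants cancel in the normalization,
$$\mu_{t+1}=\mu_t\,e^{-\lambda(h+(B-\tau)u)}/Z,\qquad Z=\mathbb E_{\mu_t}e^{-\lambda(h+(B-\tau)u)}.$$
The density $\mu_t$ is log-concave and $w\ge\mathbb E_{\mu_t}|\xi|$. Thus $\mathbb E_{\mu_t}e^{\kappa|u|}\le2$ by Fact D. Also $\mathbb E_{\mu_t}u=0$.

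*Step 1: a mistake has constant average cost.* Let
$$h_0=M\,(\epsilon\xi+\delta-|q-m|)_+/w.$$
Then $0\le h_0\le h$ and $h_0\le M(1+|u|)$. Since $\xi$ is centered,
$$\mathbb E_{\mu_t}(\epsilon\xi+\delta)_+\ge\max\big\{\delta,\tfrac12\mathbb E_{\mu_t}|\xi|\big\}\ge s/3 .$$
Using $|q-m|\le s/6$ and $w\le2s$, we obtain $\mathbb E_{\mu_t}h_0\ge M/12$.

*Step 2: the normalizing constant.* Let $g=h_0+(B-\tau)u$, so that $Z\le\mathbb E_{\mu_t}e^{-\lambda g}$. We have
$$|g|\le2(1+|u|),\qquad g^2\le2\big(M+(B-\tau)^2\big)(1+|u|)^2.$$
For $\lambda\le\kappa/4$, the quantity $\mathbb E_{\mu_t}[(1+|u|)^2e^{2\lambda(1+|u|)}]$ is at most a universal constant $C_1$. The inequality $e^{-z}\le1-z+z^2e^{|z|}/2$ then gives
$$Z\le1-\lambda M/12+C_1\lambda^2\big(M+(B-\tau)^2\big).$$
With $\lambda_0=\min\{\kappa/4,1/(24C_1)\}$, it follows that $\log Z\le-\lambda M/24+C_1\lambda^2(B-\tau)^2$.

*Step 3: the true parameter.* By Proposition 1, $h(\theta^*)=0$ almost surely. Hence
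$$\log\frac{\mu_{t+1}(\theta^*)}{\mu_t(\theta^*)}=-\lambda(B-\tau)u(\theta^*)-\log Z.$$
The number $u(\theta^*)$ is bounded by $2R/\delta$ and is fixed before $Y$ is drawn. The first term therefore has conditional mean zero. Step 2 and $\mathbb E(B-\tau)^2\le\bar\tau$ finish the proof. ∎

**Proof of Theorem 7.** Since $w_t\ge\delta$ and $\lambda\le1$, the function $\log\mu_{T+1}$ is $(T/\delta)$-Lipschitz on $\Theta$ for the supremum norm. Let $\gamma=\min\{1,\delta/(2RT)\}$. The cube $\theta^*+\gamma(\Theta-\theta^*)$ lies in $\Theta$ and has relative volume $\gamma^d$. On this cube, $\mu_{T+1}\ge\mu_{T+1}(\theta^*)/e$. Therefore
$$\log\frac{\mu_{T+1}(\theta^*)}{\mu_1(\theta^*)}\le1+d\log(1/\gamma)\le K.$$
Summing Proposition 6 gives $\mathbb E\sum_te^\delta_t(q_t)\le24K/\lambda+C\lambda\bar\tau T$. The choice of $\lambda$ yields the bound.

Each $\log\mu_t$ is, up to a constant, an explicit concave $(T/\delta)$-Lipschitz function on $\Theta$. Such a density can be sampled to total variation accuracy $\zeta$ with a number of evaluations and operations polynomial in $d$, $\log(2+RT/\delta)$ and $1/\zeta$ (Lovász and Vempala, 2006).

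By Fact D, the variance of $\theta\cdot x_t$ is at most $Cs_t^2$. Polynomially many samples thus produce valid $q_t,w_t$, except with probability $T^{-2}$. Their validity is determined before $Y_t$ is drawn, so the argument above applies to the process stopped at the first failure. The remaining rounds add at most $T\cdot T\cdot T^{-2}=1$ to the expected error. ∎

**Proof of Theorem 8.** Let $k=\lfloor\log_3(R/2\delta)\rfloor\ge1$. We use $H=\min(dk,T)$ phases of length $L=\lfloor T/H\rfloor$, assigning at most $k$ phases to each coordinate. Put $\Delta=\frac13\min\{\bar\tau,\sqrt{\bar\tau/L}\}$.

Each coordinate has a current interval, initially $[-R,R]$. In a phase assigned to coordinate $i$, let $x_t$ be the $i$-th basis vector. Let $I_2$ be the middle third of the current interval, so that $|I_2|\ge2R\,3^{-k}\ge4\delta$. Let $I_1=[-R-1,-R]$ and $I_3=[R,R+1]$.

Draw a new uniform sign $\sigma$ and use the law $Q_\sigma$ throughout the phase. Then replace the current interval by its right third if $\sigma=+$, and by its left third otherwise. Finally, let each $\theta^*_i$ be the midpoint of its last interval. In any remaining rounds set $x_t=0$ and $Y_t=0$. By the first part of Lemma 11, the sequence is admissible.

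The sign of a phase is independent of all earlier phases. Within the phase, the two laws of the observations have divergence at most $3L\Delta^2/\bar\tau\le1/3$. By Lemma 11, the total expected error is at least
$$\frac{HL\Delta}8\ge\frac T{48}\min\big\{\bar\tau,\sqrt{\bar\tau H/T}\big\}.$$
If $H=T$, the minimum equals $\bar\tau$. Otherwise $H=dk\ge c\,d\log(R/\delta)$. Some fixed choice of signs attains at least the average. ∎

### A.5 Proofs for the ellipsoid algorithm

**Proof of Proposition 9.**

*Step 1: two properties of integer systems.* Consider a system $M\theta\le z$ whose rows are among the inequalities $\pm(\theta\cdot x_i-y_i)\le0$. All subdeterminants of $(M\mid z)$ are at most $\Gamma$ in absolute value.

(a) If the system is feasible, it has a solution with $\|\theta\|_\infty\le\Gamma$. This follows from Cramer's rule applied to a minimal face.

(b) If $M\theta\le z+\delta\mathbf 1$ is feasible, so is $M\theta\le z$. Otherwise, Farkas' lemma gives $\nu\ge0$ with $\nu^\top M=0$ and $\nu^\top z=-1$. A basic solution $\nu$ has at most $d+1$ nonzero entries, each at most $\Gamma$. The relaxed system would then imply $0\le-1+\delta(d+1)\Gamma=-1/2$.

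By (a), some $\theta^\circ$ with $\|\theta^\circ\|_\infty\le\Gamma$ makes no mistake. Let $S$ be the Euclidean ball with center $\theta^\circ$ and radius $r_0\le1$. It lies in the initial ball, and its volume exceeds $(r_0/d)^d$.

*Step 2: the loss is close to a hinge loss.* Suppose $\mathrm{Ell}(A,a)\supseteq S$. The $v_j$ are orthogonal with norms at least $1/2$, so this ellipsoid lies in $Q$. In particular $\theta^\circ\in Q$. Define
$$H(\theta)=\frac1n\sum_i\frac{\big((1-2b_i)(\theta\cdot x_i-y_i)\big)_+}{w(x_i)}.$$
Then $H\ge0$ and $H(\theta^\circ)=0$.

For $\theta\in Q$, the function $\varphi(x)=(\theta-\theta^\circ)\cdot x/w(x)$ takes values in $[-4,4]$. It equals $\int_0^4(\mathbb 1_{\varphi>t}-\mathbb 1_{-\varphi>t})\,dt$, and all these level sets belong to $\mathcal G$. By (1) and (3),
$$|J(\theta)-J(\theta^\circ)-H(\theta)|=\Big|\frac1n\sum_i(b_i-\tau)\varphi(x_i)\Big|\le8\eta\qquad\text{for all }\theta\in Q.\tag{5}$$

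*Step 3: the cuts are valid.* Inequality (5) gives $J(\theta^\circ)\le J_{\min}+8\eta$. The function $J$ is $(dN/\delta)$-Lipschitz, so $J\le J_{\min}+9\eta$ on $S$.

Suppose the algorithm cuts with a subgradient $g$ at $p$. For $\theta\in S$, convexity gives $g\cdot(\theta-p)\le J(\theta)-J(p)<0$. Hence $g\ne0$ and
$$g\cdot(\theta-a)<g\cdot(p-a)\le\sqrt{g^\top Ag}/(d+1).$$
Fact E applies. The volume of $S$ exceeds the threshold, so an ellipsoid containing $S$ is accepted.

*Step 4: an accepted center makes few large mistakes.* All $2d$ test points $p$ lie in $Q$ and satisfy $J(p)\le J_{\min}+9\eta\le J(\theta^\circ)+9\eta$. By (5), $H(p)\le17\eta$.

Call $i$ *bad* if $(1-2b_i)(a\cdot x_i-y_i)>\delta$. For a bad $i$ and each $j$, the numerator of the $i$-th term of $H$ is at least $\delta+|v_j\cdot x_i|/(d+1)$ at one of the points $a\pm v_j/(d+1)$. Summed over $j$, these numerators are at least $w(x_i)/(d+1)$. Therefore
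$$\frac{\#\{\text{bad }i\}}{n(d+1)}\le\sum_pH(p)\le34d\eta .$$

*Step 5: rounding.* The center $a$ satisfies (2) up to $\delta$, so (2) is feasible by (b). Let $i$ not be bad. If $b_i=0$, then $a\cdot x_i\le y_i+\delta$, so $\hat\theta\cdot x_i\le y_i$. If $b_i=1$, then likewise $\hat\theta\cdot x_i\ge y_i$. Thus $\hat\theta$ makes mistakes only at bad indices. ∎

**Proof of Theorem 10.** The basis $(v_j)$ is obtained by Gram–Schmidt orthogonalization, followed by multiplication by powers of two. Computing $J_{\min}$ and solving (2) are rational linear programs. By Fact E, the running time is polynomial.

We next bound the VC dimension of $\mathcal G$. On $k$ points, the indicators $\mathbb 1_{v_j\cdot x_i>0}$ form at most $(k+1)^{d^2}$ patterns, by Sauer's lemma. Once this pattern is fixed, membership of each point is the positivity of a linear form in the $d^2+d+1$ parameters. Hence $\mathcal G$ induces at most $(k+1)^{4d^2}$ subsets, and its VC dimension is at most $Cd^2\log(2d)$.

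Take $b_i=B_i$, the hidden labels of Proposition 1. The true linear quantile almost surely makes no mistake on them. Clearing denominators changes neither the mistakes nor the supremum in (3). By Facts A and B, condition (3) holds with probability at least $1-\beta/2$ for a rational $\eta$ of order
$$\sqrt{\bar\tau(d^2\log(2d)+\ell)/n}+\ell/n,$$
which we may cap at $1$.

Proposition 9 then gives $P_n(D(\hat\theta))\le34d(d+1)\eta$. The mistake sets of linear functions have VC dimension at most $2d$. Fact C, with failure probability $\beta/2$, and Proposition 1 give the stated bound. ∎
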